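# SLIDING FOR CONVEX OPTIMIZATION WITH AN UNKNOWN EUCLIDEAN NORM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conditional gradient method needs no norm. It minimizes a smooth convex function over a convex body $X\subset\mathbb R^n$ with $\mathcal O(\kappa)$ gradient evaluations, where $\kappa=LD_X^2/\epsilon$ is measured in the most favorable Euclidean norm. Conditional gradient sliding lowers this to $\mathcal O(\sqrt\kappa)$, but it must be given that norm. We determine what is possible when the norm is unknown. If only gradient evaluations are counted, the worst-case complexity is

$$\min\{\kappa,\ (n\kappa)^{1/3},\ n\}$$

up to factors polylogarithmic in $\kappa$. The lower bound holds for randomized methods that know $X$ completely. The middle term is attained by a new sliding method that needs no information on the smoothness of the objective. Once $X$ is in approximate John position, it uses $\tilde{\mathcal O}((n\kappa)^{1/3})$ gradients and $\tilde{\mathcal O}((n\kappa)^{2/3})$ linear optimizations. This rounding of $X$ does not depend on the objective, but it can be expensive, and deterministic methods cannot always avoid the expense. For $n=\kappa$, those that access $X$ only through polynomially many linear optimizations need $\tilde\Omega(\kappa^{3/4})$ gradients, as opposed to $\tilde{\mathcal O}(\kappa^{2/3})$.

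**Keywords:** convex programming, complexity, conditional gradient sliding, affine invariance, lower bounds

**AMS subject classification:** 90C25, 90C60, 68Q25

## 1. Introduction.

Consider the convex programming problem

$$f^*:=\min_{x\in X}f(x),\tag{1.1}$$

where $X\subset\mathbb R^n$ is convex and compact with nonempty interior, and $f$ is convex and smooth. A first-order (FO) oracle returns $(f(x),f'(x))$, and a linear optimization (LO) oracle minimizes a given linear function over $X$. We seek an $\epsilon$-solution, i.e., a point $x\in X$ with $f(x)-f^*\le\epsilon$.

Smoothness can be measured in many Euclidean norms. Write $\|x\|_H=\langle x,Hx\rangle^{1/2}$, and call a matrix $H\succ0$ *admissible* if

$$\|f'(x)-f'(y)\|_{H^{-1}}\le\|x-y\|_H,\quad\forall x,y\in X.\tag{1.2}$$

Let $D_H$ be the diameter of $X$ in $\|\cdot\|_H$. The infimum of the usual product $LD_X^2$ over all Euclidean norms is then

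$$Q(f,X):=\inf\{D_H^2:\ H\text{ is admissible}\}.\tag{1.3}$$

This number is invariant under affine changes of variables. We study the problems with $Q(f,X)\le\kappa\epsilon$.

The conditional gradient (CndG) method of Frank and Wolfe [6] solves all these problems with $\mathcal O(\kappa)$ calls to each oracle, and it never refers to $H$ (see [9]). Lan and Zhou [13] showed that most of the gradients can be skipped: their conditional gradient sliding (CGS) method needs $\mathcal O(\sqrt\kappa)$ FO calls and $\mathcal O(\kappa)$ LO calls. However, the norm enters every subproblem of CGS, and this bound requires a nearly optimal $H$ as input. With a poor norm, the guarantee for CGS can be arbitrarily worse than that for CndG. Universal and adaptive versions of CGS [18, 19] estimate smoothness constants, but keep the norm fixed. One may therefore ask how much of the gain from sliding is due to knowing the norm.

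The existing theory leaves a wide gap. Besides the bound for CndG, cutting plane methods give $\mathcal O(n\log\kappa)$ FO calls [17]. One can also derive a norm from $X$, as in the affine-invariant accelerated method of d'Aspremont, Guzmán and Jaggi [1]. This works well for regular sets, but for general $X$ it gives $\mathcal O(\sqrt{n\kappa})$, which is never below $\min\{n,\kappa\}$. On the other side, the $\tilde\Omega(1/\epsilon)$ bound of Guzmán and Nemirovski [8] concerns smoothness in the $l_\infty$ norm, a weaker assumption than (1.3). For the class above, the classical lower bound is only of order $\min\{n,\sqrt\kappa\}$.

We close this gap up to logarithmic factors. The answer is

$$\Lambda(n,\kappa):=\min\{\kappa,\ (n\kappa)^{1/3},\ n\}.\tag{1.4}$$

So CndG is nearly optimal in its number of gradients when $n\ge\kappa^2$, cutting planes are nearly optimal when $n\le\sqrt\kappa$, and both bounds can be improved in between. Our contributions are as follows.

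Firstly, we present the norm-free sliding (NFS) method, which learns a metric from the gradients that it sees. If $X$ lies in the unit ball, it makes $\tilde{\mathcal O}((\operatorname{tr}H/\epsilon)^{1/3})$ FO calls and $\tilde{\mathcal O}((\operatorname{tr}H/\epsilon)^{2/3})$ LO calls, simultaneously for every admissible $H$. After $X$ has been rounded, these bounds become $\tilde{\mathcal O}((n\kappa)^{1/3})$ and $\tilde{\mathcal O}((n\kappa)^{2/3})$.

Secondly, we construct a set $X$ on which every randomized method needs $\tilde\Omega(\Lambda(n,\kappa))$ FO calls. The method may know $X$ completely and may query $f$ anywhere in $\mathbb R^n$.

Thirdly, we show that a deterministic method that learns $X$ through polynomially many LO calls cannot in general attain (1.4).

Several ingredients come from earlier work. The outer scheme of NFS is an accelerated level method [12]. Its center is a regularized Steiner point, analyzed in the manner of [4]. The idea of coupling a level scheme with a slowly moving center is owed to recent work on mismatched geometries, where the norm is known and cubic rates also appear (see [16]). Cube-root bounds in terms of the trace are known for quadratic objectives (see [15]). The square-root update of the metric is that of full-matrix AdaGrad [5], and the use of an LO oracle to produce either a nearby point or a cut follows [7]. The lower bounds use locally smoothed maxima [8, 17], a form of the wall function of [3], the logarithmic factorization of partial sums [11], and an adversary in the spirit of [2]. To our knowledge, the characterization (1.4) is new.

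Section 2 describes the NFS method, and Section 3 proves the matching lower bound. Section 4 treats deterministic methods with a limited number of LO calls. Section 5 lists what remains open.

**1.1. Notation and terminology.** We write $\|\cdot\|$ for the standard Euclidean norm and $B$ for its unit ball. The symbols $\tilde{\mathcal O}$ and $\tilde\Omega$ hide logarithmic factors. Let $l_f(x;y):=f(x)+\langle f'(x),y-x\rangle$. Every admissible $H$ satisfies

$$f(y)\le l_f(x;y)+\tfrac12\|y-x\|_H^2.\tag{1.5}$$

Conversely, if a convex function satisfies (1.5) on all of $\mathbb R^n$, then it satisfies (1.2). We also need

$$\|f'(y)-f'(x)\|_{H^{-1}}^2\le\langle f'(y)-f'(x),y-x\rangle,\quad\forall x,y\in X.\tag{1.6}$$

For $f\in C^2$, this holds because $f'(y)-f'(x)=A(y-x)$ with $0\preceq A\preceq H$, so that $AH^{-1}A\preceq A$. The general case follows by mollification at interior points and by continuity at boundary points.

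Let $\mathcal N(n,\kappa)$ be the smallest $N$ with the following property. For every convex body $X\subset\mathbb R^n$ there is a randomized method, depending arbitrarily on $X$, that makes at most $N$ FO calls and finds an $\epsilon$-solution with probability at least $1/2$ whenever $Q(f,X)\le\kappa\epsilon$. By scaling, this number does not depend on $\epsilon$. It is nondecreasing in $\kappa$. It is also nondecreasing in $n$, since adding a bounded variable on which $f$ does not depend does not increase $Q$.

## 2. The norm-free sliding method.

We describe and analyze the method for $X\subseteq B$ in Subsection 2.1, and derive the affine-invariant bounds in Subsection 2.2.

### 2.1. The algorithm and its complexity.

Fix an integer $N\ge2$, and set

$$\delta:=\frac{2\sqrt{\ln N}+5}{N}.\tag{2.1}$$

A symmetric matrix $M$ is a *metric* if $C:=M-I/N$ satisfies $C\succeq0$ and $\operatorname{tr}C\le1/2$. In particular, $M\preceq I$. For a nonempty closed convex set $K\subseteq B$, let $P_K$ be the Euclidean projection onto $K$, and define

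$$s(K,M):=\mathbb E[P_K\xi],\qquad \xi\text{ Gaussian with mean }0\text{ and covariance }C.\tag{2.2}$$

A *center* of $(K,M)$ is any $x\in K$ with $\|x-s(K,M)\|\le1/N$. Below, $K$ is always the intersection of $B$ with explicitly known halfspaces, so finding a center requires no oracle calls.

---

**Algorithm 1** The norm-free sliding (NFS) method

**Input:** $x_0\in X$ and $\epsilon>0$.

Compute $y\in\operatorname{Argmin}_{x\in X}l_f(x_0;x)$, and set $\mathrm{lb}=l_f(x_0;y)$.

**while** $f(y)-\mathrm{lb}>\epsilon$: run $\mathrm{Reduce}(y,\mathrm{lb},N)$ for $N=2,4,8,\dots$ until it does not fail, and replace $(y,\mathrm{lb})$ by its output.

**Output:** $y$.

**procedure** $\mathrm{Reduce}(\bar y,\mathrm{lb},N)$

Set $\Delta=f(\bar y)-\mathrm{lb}$, $\lambda=\mathrm{lb}+\Delta/2$, $\eta=\Delta/16$, $\gamma=2/N$, $y=\bar y$, $K=B$ and $M=I/N$.

1. Let $x$ be a center of $(K,M)$, and call $\mathrm{Slide}(x,M,0)$. If it returns a direction $w$, go to step 3. Otherwise it returns a point $u$.
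2. Set $z=(1-\gamma)y+\gamma u$, and call $\mathrm{Slide}(x,M,(l_f(z;\cdot)-\lambda)/\eta)$. If it returns a direction $w$, go to step 3. If it returns a point $v$, go to step 4.
3. (*Cut.*) Set $K\leftarrow\{x'\in K:\langle M^{1/2}w,x'-x\rangle\ge\delta\}$. If $K=\emptyset$, return $(\bar y,\lambda)$. Otherwise go to step 1.
4. Set $y^+=(1-\gamma)y+\gamma v$ and $g=f'(y^+)-f'(z)$. Do one of the following, and then go to step 1.
   - (*Descent.*) If $\langle g,y^+-z\rangle\le\gamma\eta$, set $y\leftarrow y^+$. After the $N$-th descent step, return $(y,\mathrm{lb})$.
   - (*Learning.*) Otherwise set $a=g/\|g\|_{M^{-1}}$ and $M\leftarrow(M^2+aa^T/N)^{1/2}$. After the $N$-th learning step, fail.

**procedure** $\mathrm{Slide}(x,M,h)$, where $h$ is an affine function

1. Set $W=B$ and $V=\emptyset$.
2. Let $w$ be a center of $(W,M)$, and put $c(\cdot)=\langle M^{1/2}w,\cdot-x\rangle/\delta-1$. Apply the bisection of Lemma 2.2 to $(c,h)$. If it certifies that $\max\{c,h\}>0$ on $X$, return the direction $w$. Otherwise it gives $v\in X$ with $c(v)\le1$ and $h(v)\le1$.
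3. Add $v$ to $V$, and set $W\leftarrow\{w'\in W:\langle M^{1/2}w',v-x\rangle\ge4\delta\}$. If $W\ne\emptyset$, go to step 2. Otherwise return the point of $\operatorname{Conv}V$ closest to $x$ in $\|\cdot\|_M$.

---

The procedure Slide takes the place of the inner CndG loop of [13]: it makes many LO calls with one gradient. The set $K$ localizes the points whose objective value is at most $\lambda$. Its center may lie outside $X$, but $z$ and $y^+$, where $f$ is queried, are feasible. Each pass through Reduce shrinks $K$, makes progress on the objective, or finds curvature that $M$ had underestimated.

We begin with a bound on the number of cuts. It allows the metric to grow, and we will apply it to both $K$ and $W$.

**Lemma 2.1.** *Let $B\supseteq K_1\supseteq\dots\supseteq K_{N+1}$ be closed convex sets, and let $M_1\preceq\dots\preceq M_N$ be metrics. Suppose that for each $i\le N$, $x_i$ is a center of $(K_i,M_i)$ and $\|x-x_i\|_{M_i}\ge\delta$ for all $x\in K_{i+1}$. Then $K_{N+1}=\emptyset$.*

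*Proof.* Suppose that $K_{N+1}\neq\emptyset$. With $\xi$ as in (2.2), define

$$\Phi(K,M):=\tfrac12\mathbb E[\operatorname{dist}^2(\xi,K)].$$

We have $0\le\Phi\le(1+\operatorname{tr}C)/2\le3/4$. Increasing $M$ adds an independent centered Gaussian vector to $\xi$. Since $\operatorname{dist}^2(\cdot,K)$ is convex, this cannot decrease $\Phi$. We therefore obtain a contradiction if we show that

$$d:=\Phi(K_{i+1},M_i)-\Phi(K_i,M_i)>1/N\quad\text{for every }i\le N.$$

Write $M=M_i$ and $C=M-I/N$. Let $P,P'$ be the projections onto $K_i,K_{i+1}$, and let $s,s'$ be the corresponding points (2.2). Put

$$\psi(\xi):=\tfrac12\|\xi-P'\xi\|^2-\tfrac12\|\xi-P\xi\|^2 .$$

Then $\mathbb E\psi=d$ and $\nabla\psi(\xi)=P\xi-P'\xi$. Since $P'\xi\in K_i\subseteq B$,

$$\tfrac12\|P\xi-P'\xi\|^2\le\psi(\xi)\le2\|\xi\|+\tfrac12 .$$

The left inequality gives $\|s-s'\|^2\le2d$, and the right one gives $\mathbb E\psi^2\le4$.

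Write $\xi=C^{1/2}\zeta$ with $\zeta$ standard Gaussian. Integration by parts gives $C^{1/2}(s-s')=\mathbb E[\zeta\,\psi(\xi)]$. For a unit vector $e$ and $t\ge0$, we have $\mathbb E(|\langle e,\zeta\rangle|-t)_+^2\le\exp(-t^2/2)$. As $\psi\ge0$, the Cauchy–Schwarz inequality yields

$$\mathbb E[\langle e,\zeta\rangle\psi(\xi)]\le td+2\exp(-t^2/4).$$

Taking $t=2\sqrt{\ln N}$, we get $\|C^{1/2}(s-s')\|\le td+2/N$. If $d\le1/N$, it follows that

$$\|s'-x_i\|_M\le\|C^{1/2}(s'-s)\|+\frac{\|s'-s\|}{\sqrt N}+\|s-x_i\|\le\frac{t+2+\sqrt2+1}{N}<\delta .$$

This is impossible, because $s'\in K_{i+1}$. ∎

**Lemma 2.2.** *Let $c,h$ be affine functions with $c-h\le G$ on $X$, where $G\ge1$ need not be known. With at most $3+\log_2G$ LO calls, one can either certify that $\max\{c,h\}>0$ on $X$, or find $v\in X$ with $\max\{c(v),h(v)\}\le1$.*

*Proof.* Put $q_v(t)=tc(v)+(1-t)h(v)$ for $t\in[0,1]$. For a given $t$, one LO call finds a minimizer $v$ of $q_v(t)$ over $X$. A positive minimum is the required certificate. Otherwise $q_v\le0$ on $[0,t]$ if its slope is nonnegative, and $q_v\le0$ on $[t,1]$ if its slope is negative.

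Query $t=0$ and $t=1$ first. Unless this settles the problem, we have $t_-<t_+$ and points $v_-,v_+$ such that $q_{v_-}\le0$ on $[0,t_-]$ and $q_{v_+}\le0$ on $[t_+,1]$. Bisection preserves this property. Stop when $(t_+-t_-)(c(v_-)-h(v_-))\le1$, which takes at most $\lceil\log_2G\rceil$ further calls. Then $\min\{q_{v_-},q_{v_+}\}\le1$ on $[0,1]$. By the minimax theorem, some $v\in[v_-,v_+]$ has $\max\{c(v),h(v)\}\le1$. ∎

**Lemma 2.3.** *Let $x\in B$ and let $M$ be a metric. Then $\mathrm{Slide}(x,M,h)$ stops after at most $N$ bisections and returns either*

*a) a point $v\in X$ with $h(v)\le1$ and $\|v-x\|_M\le4\delta$, or*

*b) a direction $w\in B$ with $\langle M^{1/2}w,x'-x\rangle>\delta$ for all $x'\in X$ such that $h(x')\le0$.*

*Proof.* A returned direction satisfies b) by the definition of $c$. In step 3, every retained $w'$ satisfies $\langle M^{1/2}(w'-w),v-x\rangle\ge2\delta$. Since $\|v-x\|\le2$, this gives $\|w'-w\|_M\ge\delta$. By Lemma 2.1, $W$ is empty after at most $N$ such steps. The minimax theorem then gives

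$$\min_{v\in\operatorname{Conv}V}\|v-x\|_M=\max_{w\in B}\min_{v\in V}\langle M^{1/2}w,v-x\rangle\le4\delta .$$

Finally, $h\le1$ on $\operatorname{Conv}V$ because $h$ is affine. ∎

The next lemma bounds the amount of learning in terms of the unknown matrix $H$.

**Lemma 2.4.** *The matrices $M$ in Reduce form a nondecreasing sequence of metrics. If the procedure fails, then every admissible $H$ satisfies*

$$\Delta N^3\le2^{14}\,(2\sqrt{\ln N}+5)^2\operatorname{tr}H.\tag{2.3}$$

*Proof.* Consider an update $M_+^2=M^2+aa^T/N$. The square root is operator monotone, so $M_+\succeq M\succeq I/N$. Also $a^TM^{-2}a/N\le a^TM^{-1}a=1$. Hence $M_+^2\preceq2M^2$ and $M_+\preceq\sqrt2M$. The function $S\mapsto\operatorname{tr}S^{1/2}$ is concave with gradient $S^{-1/2}/2$, and so

$$\frac1{2\sqrt2N}\le\frac{a^TM_+^{-1}a}{2N}\le\operatorname{tr}M_+-\operatorname{tr}M\le\frac{a^TM^{-1}a}{2N}=\frac1{2N}.\tag{2.4}$$

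There are at most $N$ updates, so every $M$ is a metric.

In a learning step, Lemma 2.3 gives $\|y^+-z\|_M=\gamma\|v-u\|_M\le8\gamma\delta$. Thus $\gamma\eta<\langle g,y^+-z\rangle\le8\gamma\delta\|g\|_{M^{-1}}$. By (1.6),

$$a^TH^{-1}a\le\frac{\langle g,y^+-z\rangle}{\|g\|_{M^{-1}}^2}\le\frac{(8\gamma\delta)^2}{\gamma\eta}=\frac{2^{11}\delta^2}{N\Delta}.\tag{2.5}$$

At failure, $M^2=I/N^2+S$, where $S$ is the average of the $N$ matrices $aa^T$. Using (2.4), a comparison of eigenvalues, and the Cauchy–Schwarz inequality, we obtain

$$\frac1{2\sqrt2}\le\operatorname{tr}(M-I/N)\le\operatorname{tr}S^{1/2}\le\big(\operatorname{tr}H\cdot\operatorname{tr}(H^{-1}S)\big)^{1/2}.$$

Substituting (2.5) and (2.1) gives (2.3). ∎

**Theorem 2.5.** *Suppose that $X\subseteq B$. Let $H$ be any admissible matrix, and put $\tau=2+\operatorname{tr}H/\epsilon$. The NFS method returns an $\epsilon$-solution of (1.1), and its numbers of FO and LO calls are bounded, respectively, by*

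$$\mathcal O\big(\tau^{1/3}\ln^{1/3}\tau\big)\quad\text{and}\quad\mathcal O\big(\tau^{2/3}\ln^{5/3}\tau\big).\tag{2.6}$$

*Proof.* We first show that a run of Reduce that does not fail preserves $\mathrm{lb}\le f^*$ and multiplies the gap $f(y)-\mathrm{lb}$ by at most $3/4$. Every $x'\in X$ with $f(x')\le\lambda$ satisfies $h(x')\le0$ in both calls to Slide. By Lemma 2.3.b), it survives all cuts. So if $K$ becomes empty, then $\lambda\le f^*$, and the new gap is $\Delta/2$.

In a descent step, convexity and Lemma 2.3.a) give

$$f(y^+)\le l_f(z;y^+)+\langle g,y^+-z\rangle\le(1-\gamma)f(y)+\gamma(\lambda+\eta)+\gamma\eta .$$

After $N$ descent steps, $f(y)-\lambda\le e^{-2}\Delta/2+2\eta\le\Delta/4$. The new gap is then at most $3\Delta/4$.

Next we bound the cost of one run. A cut retains only points $x'$ with $\|x'-x\|_M\ge\delta$. By Lemmas 2.1 and 2.4, there are at most $N$ cuts. Hence the run has at most $3N$ passes, $\mathcal O(N)$ FO calls and $\mathcal O(N^2)$ bisections. On $X$ we have $c\le2/\delta\le N$. By (1.5), we also have $l_f(z;\cdot)\ge\mathrm{lb}-D_H^2/2$. Since $D_H^2\le4\operatorname{tr}H$ and $\Delta>\epsilon$, Lemma 2.2 applies with $G=N+32\tau$.

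Finally, the initial gap is at most $D_H^2/2\le2\operatorname{tr}H$ by (1.5). By Lemma 2.4, the doubling at a gap $\Delta\in(\epsilon,2\operatorname{tr}H]$ stops with

$$N=\mathcal O\big((\operatorname{tr}H/\Delta)^{1/3}\ln^{1/3}\tau\big).$$

The sums over $N$ and over the successive gaps are geometric, which proves (2.6). ∎

**Remark 1.** Theorem 2.5 does not involve the dimension. For example, the average logistic loss with feature vectors in $B$ has admissible matrices of trace at most $1$. Over any $X\subseteq B$, it can therefore be minimized with $\tilde{\mathcal O}(\epsilon^{-1/3})$ FO calls and $\tilde{\mathcal O}(\epsilon^{-2/3})$ LO calls.

**Remark 2.** With the exact points (2.2) as centers, the method is deterministic. Centers can also be sampled. Since $P_K$ is nonexpansive and $\operatorname{tr}C\le1/2$, Gaussian concentration shows that the average of $\mathcal O(N^2\ln(2/p))$ independent copies of $P_K\xi$ is a center with probability at least $1-p$. These are projections onto a ball cut by at most $N$ halfspaces, never onto $X$.

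### 2.2. Affine-invariant bounds.

We say that $X$ is *rounded* if

$$X\subseteq B\quad\text{and}\quad\operatorname{tr}H\le2nD_H^2\ \text{ for all }H\succ0.\tag{2.7}$$

**Lemma 2.6.** *Every convex body becomes rounded after an affine change of variables. Such a change can be found with a number of LO calls that depends only on $n$.*

*Proof.* Suppose that $B$ is the ellipsoid of minimal volume containing a convex body $Y\subseteq X$. By John's theorem [10], there are $u_i\in Y$ and $\alpha_i>0$ with $\sum\alpha_i=n$, $\sum\alpha_iu_i=0$ and $\sum\alpha_iu_iu_i^T=I$. Hence

$$\operatorname{tr}H=\frac1{2n}\sum_{i,j}\alpha_i\alpha_j\|u_i-u_j\|_H^2\le\frac n2D_H^2 .$$

If also $X\subseteq Y+\frac12(Y-Y)$, then $X\subseteq2B$, and scaling by $1/2$ gives (2.7). It remains to find such a $Y$.

For $i=1,\dots,n$, choose $p_i\ne0$ orthogonal to $d_1,\dots,d_{i-1}$, and let $d_i$ be the difference between a maximizer and a minimizer of $\langle p_i,\cdot\rangle$ over $X$. Use $d_1,\dots,d_n$ as coordinate vectors. Back substitution gives $X-X\subseteq[-2^n,2^n]^n$. Now query all directions in a net of the unit sphere, and let $Y$ be the convex hull of all answers received. For a mesh that depends only on $n$, the support functions of $X$ and $Y$ differ by at most $1/(2\sqrt n)$ on the sphere. Since $Y-Y$ contains all $\pm d_i$, it contains $B/\sqrt n$. The required inclusion follows. ∎

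The rounding is done once for all objectives. For simplices, spectrahedra, $l_p$ balls and nuclear norm balls it needs no computation, because their minimal ellipsoids are balls in their affine hulls, by symmetry.

**Corollary 2.7.** *Let $\kappa\ge2$ and $Q(f,X)\le\kappa\epsilon$.*

*a) If $X$ is rounded, the NFS method makes $\mathcal O((n\kappa)^{1/3}\ln^{1/3}(n\kappa))$ FO calls and $\mathcal O((n\kappa)^{2/3}\ln^{5/3}(n\kappa))$ LO calls.*

*b) $\mathcal N(n,\kappa)=\mathcal O(\Lambda(n,\kappa)\ln\kappa)$.*

*Proof.* Part a) follows from Theorem 2.5 and (2.7). With Lemma 2.6, it proves b) for $\sqrt\kappa\le n\le\kappa^2$. For $n>\kappa^2$, use CndG, whose error after $k$ steps is at most $2Q(f,X)/(k+2)$ [9].

For $n<\sqrt\kappa$, initialize as in Algorithm 1 and let $X'=\{x\in X:l_f(x_0;x)\le f(y)\}$. If $f(y)=\mathrm{lb}$, then $y$ is optimal. Otherwise $X'$ is a convex body that contains all optimal solutions, and $f\le f^*+Q(f,X)$ on $X'$ by (1.5). The center of gravity method on $X'$ therefore has error at most $(1-1/e)^{k/n}Q(f,X)$ after $k$ steps [17]. ∎

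## 3. The lower complexity bound.

The hard instances consist of $k$ blocks, each hiding $b$ signs. Finding the signs of one block takes nearly $b$ queries, and later blocks remain invisible in the meantime. The set $X$ contains a candidate solution for every possible instance. These candidates are arranged in a tree, so that in a norm adapted to the true instance, $Q$ is only about $kb^2$. The construction fits in dimension about $k^2b$, which leads to the bound $kb\approx(n\kappa)^{1/3}$.

### 3.1. The hard instances.

A *prefix vector* is a vector of the form $(1,\dots,1,0,\dots,0)$, possibly zero.

**Lemma 3.1.** *Let $m$ be a power of two and $J=1+\log_2m$. There is an $m\times m$ matrix $\Gamma\succ0$ with unit diagonal such that $\Gamma^{-1}\preceq JI$ and $\|\pi\|_{\Gamma^{-1}}\le J$ for every prefix vector $\pi$.*

*Proof.* Let $\chi$ range over the Haar system. It consists of the all-ones vector and, for each dyadic interval of length at least two, the vector equal to $1$ on its left half, $-1$ on its right half and $0$ elsewhere. These $m$ vectors are orthogonal, and each coordinate lies in the support of $J$ of them. Put $\Gamma=J^{-1}\sum\chi\chi^T$. It has unit diagonal, and

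$$\Gamma^{-1}=J\sum\chi\chi^T/\|\chi\|^4\preceq JI.$$

A prefix vector is orthogonal to all but at most $J$ of the $\chi$, and $|\langle\pi,\chi\rangle|\le\|\chi\|^2$. Hence $\pi^T\Gamma^{-1}\pi\le J^2$. ∎

We will use concentration on the sphere in the following form (see [14]). Let the $d$ columns of $V$ be a uniformly random orthonormal family in a subspace of $\mathbb R^n$ of dimension at least $n/2+1$. Then, for fixed $e\in B$ and $r>0$,

$$\operatorname{Prob}\{\|V^Te\|\ge\sqrt{2d/n}+r\}\le\exp(-nr^2/4).\tag{3.1}$$

Let $n\ge2$, and let $k$ and $b$ be powers of two such that

$$b\ge4\log_2n\quad\text{and}\quad n\ge2^{15}k^2b\log_2n.\tag{3.2}$$

Set

$$m=kb,\qquad s=\frac1{20k},\qquad\rho=\frac s{2b},\qquad\theta=\sqrt{\frac s{2m}}.\tag{3.3}$$

Then $\theta^2\ge576(\ln n)/n$ and $J\le\log_2n\le b$. The $j$-th block of indices is $I_j=\{(j-1)b+1,\dots,jb\}$.

A *leaf* $\omega$ is a sequence of $k$ pairs. The $j$-th pair consists of signs $(\sigma_i)_{i\in I_j}\in\{\pm1\}^b$ and a key $w_j\in\{1,\dots,n^4\}$. There are at most $4^m$ leaves. A *tree of frames* assigns orthonormal vectors $v_1,\dots,v_m\in\mathbb R^n$ to each leaf, so that the vectors of block $j$ depend only on the first $j-1$ pairs. For a leaf $\omega$, write

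$$a_i=\sigma_iv_i,\qquad A_\omega=[a_1,\dots,a_m],\qquad x_\omega=-\sum_{i=1}^m a_i .$$

Let $\Pi_j$ be the orthogonal projection onto $\{v_1,\dots,v_{jb}\}^\perp$.

**Lemma 3.2.** *There is a tree of frames with the following properties.*

*a) For all leaves $\omega,\omega'$, some prefix vector $\pi$ satisfies $\|A_\omega^Tx_{\omega'}+\pi\|^2\le2b$.*

*b) Fix $j<k$ and all entries of $\omega$ other than $w_j$. For every $e\in\mathbb R^n$, all but at most $n$ values of $w_j$ satisfy*

$$|\langle a_l,e\rangle|\le\theta\|\Pi_je\|,\quad\forall l>jb.\tag{3.4}$$

*Proof.* For each sequence of $j-1$ pairs, draw the vectors of block $j$ uniformly among the orthonormal families orthogonal to the earlier blocks. Make the draws independently, given those earlier blocks.

Part a) is clear for $\omega=\omega'$. Otherwise, let the leaves first differ in pair $j$. The first $(j-1)b$ entries of $A_\omega^Tx_{\omega'}$ equal $-1$, and the next $b$ entries equal $\pm1$. Given the first $j$ blocks, the remaining vectors of the two leaves are independent. Since $\|x_{\omega'}\|=\sqrt m$, (3.1) shows that the remaining entries have norm at most $m\theta\le\sqrt b$, except with probability $\exp(-nm\theta^2/16)\le n^{-36m}$. There are at most $16^m$ pairs of leaves, so a) fails with probability less than $1/2$.

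For b), condition on the first $j$ blocks. Take a $\theta/2$-net, with at most $n^n$ points, of the unit sphere in the range of $\Pi_j$. Call a key bad for a net point $e'$ if $|\langle a_l,e'\rangle|>\theta/2$ for some $l>jb$. By (3.1), this has probability at most $m\exp(-n\theta^2/64)\le n^{-8}$, independently for different keys. So $e'$ has $n$ or more bad keys with probability at most $n^{-4n}$. By a union bound, the probability that this happens anywhere is at most $k4^mn^nn^{-4n}<1/2$. Finally, a key that violates (3.4) is bad for the net point closest to $\Pi_je/\|\Pi_je\|$. ∎

Fix such a tree, and let

$$X:=\operatorname{Conv}\big(B\cup\{x_\omega:\ \omega\text{ is a leaf}\}\big).\tag{3.5}$$

An instance is given by a leaf $\omega$ and offsets $t\in[0,1]^m$. For $i\in I_j$, put

$$c_i=s(4j+t_i)\in[0,1/4]\quad\text{and}\quad g_i(x)=\langle a_i,x\rangle-c_i .$$

Let $U_j=\{u\in B:|\langle v_i,u\rangle|\le\theta\text{ for all }i\le jb\}$. For $j=1,\dots,k$, define

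$$\Psi_j(x):=\max_{u\in U_j}\Big\{\frac{\langle u,x\rangle}{m\theta}-\frac{\|u\|^2}2\Big\}-2,\tag{3.6}$$

$$f_j(x):=\max_{(p_0,p)}\Big\{p_0\Psi_j(x)+\sum_{i=1}^mp_ig_i(x)-\frac{p_0^2}2-\frac\rho2\|p\|_\Gamma^2\Big\}.\tag{3.7}$$

In (3.7), $(p_0,p)$ ranges over the probability vectors in $\mathbb R^{1+m}$ with $p_l=0$ for $l>jb$. Both maximizers are unique, and we denote the one in (3.6) by $u_j(x)$. The objective is $f:=f_k$. The function $f_j$ involves only the first $j$ blocks and does not depend on $w_j$. The wall $\Psi_j$ prevents long queries from exposing later blocks.

**Lemma 3.3.** *The function $f$ is convex and differentiable on $\mathbb R^n$, and $Q(f,X)\le1000Jkb^2$. Moreover, $f(x)-f^*>1/2$ whenever $\langle a_i,x\rangle\ge0$ for some $i$.*

*Proof.* The function $\Psi_k$ is convex and $(m\theta)^{-1}$-Lipschitz. Its gradient $u_k(x)/(m\theta)$ is $(m\theta)^{-2}$-Lipschitz. Thus $f$ is convex, with gradient $p_0\Psi_k'(x)+A_\omega p$. The penalty in (3.7) is 1-strongly convex in the norm $(p_0^2+\rho\|p\|_\Gamma^2)^{1/2}$. By conjugacy, with $(p_0,p)$ the maximizer at $x$,

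$$\begin{aligned}f(y)&\le f(x)+p_0[\Psi_k(y)-\Psi_k(x)]+\langle A_\omega p,y-x\rangle\\&\quad+\tfrac12[\Psi_k(y)-\Psi_k(x)]^2+\tfrac1{2\rho}\|A_\omega^T(y-x)\|_{\Gamma^{-1}}^2 .\end{aligned}$$

Hence (1.5) holds on $\mathbb R^n$ with

$$H=2(m\theta)^{-2}I+\rho^{-1}A_\omega\Gamma^{-1}A_\omega^T .$$

Every $x\in X$ has $\|x\|\le\sqrt m$. By Lemmas 3.1 and 3.2.a), it also has $\|A_\omega^Tx\|_{\Gamma^{-1}}\le J+\sqrt{2Jb}$. Since $J\le b$,

$$D_H^2\le320k+160(1+\sqrt2)^2Jkb^2\le1000Jkb^2 .$$

For $u\in U_k$ we have $\langle u,x_\omega\rangle\le m\theta$, so $\Psi_k(x_\omega)\le-1$. Also $g_i(x_\omega)\le-1$ for all $i$, and therefore $f^*\le-1$. If $\langle a_i,x\rangle\ge0$, then the choice $p_i=1$ gives $f(x)\ge-1/4-\rho/2>-1/2$. ∎

### 3.2. The information obtained from the oracle.

All entries of $\Gamma$ lie in $[-1,1]$, so $|(\Gamma p)_i|\le1$ in (3.7). The maximizer is characterized by a multiplier $\nu$ with

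$$\Psi_j(x)-p_0\le\nu,\qquad g_i(x)-\rho(\Gamma p)_i\le\nu\quad(i\le jb),\tag{3.8}$$

where equality holds for the positive weights. In particular,

$$p_l>0,\ l\ge1\quad\Longrightarrow\quad g_l(x)\ge\max_{i\le jb}g_i(x)-2\rho.\tag{3.9}$$

**Lemma 3.4.** *Suppose that*

*i) $\langle a_i,x\rangle\ge0$ for some $i\in I_j$, and*

*ii) (3.4) holds for $e=x$ and for $e=u_j(x)$.*

*Then $f(x)=f_j(x)$ and $f'(x)=f_j'(x)$.*

*Proof.* By ii), $u_j(x)\in U_k\subseteq U_j$. So $\Psi_k$ and $\Psi_j$ have the same value and gradient at $x$. Let $(p_0,p)$ and $\nu$ satisfy (3.8) for $f_j$. It suffices to verify the inequalities (3.8) for the indices $l>jb$, since the same maximizer is then optimal for $f_k$.

The set $U_j$ contains the unit ball of the range of $\Pi_j$, so $\Psi_j(x)\ge\|\Pi_jx\|/(m\theta)-5/2$. Since $\Psi_j(x)\le\nu+1$, condition ii) gives

$$\langle a_l,x\rangle\le m\theta^2(\nu+7/2)=\tfrac s2(\nu+7/2).$$

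Therefore

$$g_l(x)-\rho(\Gamma p)_l-\nu\le\tfrac s2(\nu+7/2)-c_l+\rho-\nu .$$

The right side is decreasing in $\nu$, and $\nu\ge-c_i-\rho$ by i). As $c_l-c_i\ge3s$, the right side is at most $7s/4-3s+2\rho<0$. ∎

Now choose $\omega$ and $t$ uniformly and independently, and put

$$q:=\left\lfloor\frac b{2\log_2(16b)}\right\rfloor .$$

Consider a method that makes $kq$ queries, and divide them into $k$ consecutive stages of length $q$. In the *ideal run*, the queries of stage $j$ are answered with the value and gradient of $f_j$.

**Lemma 3.5.** *In the ideal run, the probability that some query of stage $j$ violates condition i) of Lemma 3.4 is at most $2^{-b/2}$.*

*Proof.* Condition on the coins of the method and on all data except $(\sigma_i,t_i)_{i\in I_j}$. This fixes the earlier stages, the vectors $v_i$ for $i\in I_j$, and the function $\Psi_j$.

At the $d$-th query $x_d$ of the stage, let the *leader* $i_d$ be the first index in $I_j$ that maximizes $g_i(x_d)$. Starting from $R_0=\emptyset$, define

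$$F_d=\{l\in I_j\setminus(R_{d-1}\cup\{i_d\}):\ 0\le g_{i_d}(x_d)-g_l(x_d)\le2\rho\},\tag{3.10}$$

and $R_d=R_{d-1}\cup\{i_d\}\cup F_d$. By (3.9), the answer at $x_d$ is unchanged if we impose $p_l=0$ for $l\in I_j\setminus R_d$.

Fix $r\le q$ and a possible pattern $(i_d,F_d)_{d<r}$. Simulate the stage by computing the $d$-th answer with the indices in $I_j\setminus R_d$ removed. In this simulation, $x_d$ depends only on the data of the indices in $R_{d-1}$. If the ideal run has the given pattern, then its first $r$ queries coincide with the simulated ones.

Expose the data in the order $i_1,F_1,i_2,F_2,\dots$. For each $l\in F_d$, the inequalities in (3.10) confine the fresh offset $t_l$ to an interval of length $2\rho/s=1/b$. If $x_r$ violates i), then in addition $\sigma_i\langle v_i,x_r\rangle<0$ for every $i\in I_j\setminus R_{r-1}$. These are independent events of conditional probability at most $1/2$ each. Since $|R_{r-1}|\le\sum_{d<r}(1+|F_d|)$, the probability of the pattern together with a violation at $x_r$ is at most

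$$2^{-b}\prod_{d<r}2\,(2/b)^{|F_d|}.$$

The sum over all patterns is at most $2^{-b}[2b(1+2/b)^b]^{r-1}\le2^{-b}(16b)^{r-1}$. Summing over $r\le q$ gives at most $2^{-b}(16b)^q\le2^{-b/2}$. ∎

**Theorem 3.6.** *Assume (3.2), and let $X$ be given by (3.5). For every randomized method that makes fewer than $kq$ FO calls, at arbitrary points of $\mathbb R^n$, there is a smooth convex $f$ with $Q(f,X)\le1000kb^2\log_2n$ on which the error exceeds $1/2$ with probability at least $1-3/n$.*

*Proof.* Add queries if necessary, so that the output is query number $kq$. In the ideal run, a query $x$ of stage $j$ and the vector $u_j(x)$ do not depend on the key $w_j$. Conditioning on everything else and applying Lemma 3.2.b), we see that condition ii) fails at $x$ with probability at most $2n^{-3}$. For $j=k$ that condition is vacuous.

By Lemma 3.5, conditions i) and ii) therefore hold at all queries, except with probability at most

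$$k2^{-b/2}+2kqn^{-3}\le3/n .$$

When they hold, Lemma 3.4 and induction show that the run on $f$ coincides with the ideal run. The error then exceeds $1/2$ by Lemma 3.3. Averaging over $(\omega,t)$ gives a fixed instance with the stated property. ∎

**Corollary 3.7.** *There are absolute constants $C_0,C_1,C_2>0$ such that, whenever $\Lambda=\Lambda(n,\kappa)\ge C_0$,*

$$\frac{C_1\Lambda}{\ln^7\Lambda}\le\mathcal N(n,\kappa)\le C_2\,\Lambda\ln\kappa .$$

*Proof.* The upper bound is Corollary 2.7.b). For the lower bound, replace $n$ by $\min\{n,\lfloor\kappa^2\rfloor\}$ and then $\kappa$ by $\min\{\kappa,n^2\}$. This does not increase $\mathcal N$, and it changes $\Lambda$ by a factor of at most two. Now

$$k_0:=(n^2/\kappa)^{1/3}\ge1\quad\text{and}\quad b_0:=(\kappa^2/n)^{1/3}\ge1$$

satisfy $k_0^2b_0=n$, $k_0b_0^2=\kappa$ and $k_0b_0=\Lambda$. Put $\ell=\log_2n\le2\log_2\Lambda$ and $P=2^{20}\ell^3$. Let $k$ and $b$ be the smallest powers of two with $k\ge\max\{1,k_0/P\}$ and $b\ge\max\{4\ell,b_0/P\}$.

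If $k_0\ge P$, then $k\le2k_0/P$ and $b\le8\ell b_0$. If $k_0<P$, then $k=1\le k_0$, and for large $C_0$ we have $b_0\ge\Lambda/P\ge4\ell P$, so that $b\le2b_0/P$. In both cases, (3.2) holds and $2000kb^2\ell\le\kappa$. Theorem 3.6 with $\epsilon=1/2$ gives

$$\mathcal N(n,\kappa)\ge kq=\Omega(kb/\ell)=\Omega\big(\Lambda/(P^2\ell)\big).\qquad∎$$

## 4. Deterministic methods with few calls to the LO oracle.

The rounding in Lemma 2.6 uses at least exponentially many LO calls. We now show that a superpolynomial number is unavoidable for deterministic methods that attain (1.4) on all convex bodies. In this section, a method is given the feasible point $0$ and learns about $X$ only through the LO oracle, which may return any optimal solution.

**Theorem 4.1.** *Let $m\le n/8$ be a power of two, $J=1+\log_2m$ and $T\ge1$. Consider a deterministic method that makes fewer than $m$ FO calls and at most $T$ LO calls. There are a convex body $X\ni0$, a smooth convex $f$ and valid oracle answers for which the error exceeds $1/2$ and*

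$$Q(f,X)\le80m\Big(J^2+\frac{256Jm^3\ln^2(3T)}{n^2}\Big).\tag{4.1}$$

*Proof.* Add queries if necessary, so that the output is the $m$-th FO query. Put $\theta=4\sqrt{\ln(3T)/n}$ and $\rho=1/(10m)$. We will choose orthonormal vectors $a_1,\dots,a_m$ during the run. In terms of them, let

$$z_j=-\sum_{i\le j}a_i,\qquad U_j=\{u\in B:|\langle a_i,u\rangle|\le\theta\text{ for all }i\le j\},$$

and let $\Pi_j$ project onto $\{a_1,\dots,a_j\}^\perp$. The final instance is

$$X=\operatorname{Conv}\bigcup_{i=0}^m\big(z_i+(m-i)\theta U_m\big),\qquad f(x)=\max_p\Big\{\sum_{i=1}^mp_i\Big(\langle a_i,x\rangle-\frac i{4m}\Big)-\frac\rho2\|p\|_\Gamma^2\Big\},$$

where $p$ ranges over the probability vectors in $\mathbb R^m$.

Suppose that the method asks to maximize $\langle g,\cdot\rangle$ when $a_1,\dots,a_j$ have been chosen. Let $u$ maximize $\langle g,\cdot\rangle$ over $U_j$. Return the best of the points $z_i+(m-i)\theta u$ with $i\le j$, and record the two vectors $u$ and $\Pi_jg$.

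At the $j$-th FO query $x_j$, choose a unit vector $a_j$ orthogonal to $x_1,\dots,x_j$ and $a_1,\dots,a_{j-1}$, such that $|\langle a_j,e\rangle|\le\theta\|e\|$ for every recorded $e$. Such a vector exists. Indeed, at most $2T$ vectors are recorded, and by (3.1) a random choice violates each requirement with probability at most $1/(3T)$. Answer the query using only the first $j$ terms of $f$.

We check that all answers are valid for the final instance. At $x_j$, the term with index $l\ge j$ equals $-l/(4m)$. Since $1/(4m)>2\rho$, the argument for (3.9) shows that the terms with $l>j$ have weight zero. So the FO answers are correct.

For an LO answer, the recorded $u$ lies in $U_m\subseteq U_j$, and hence it maximizes $\langle g,\cdot\rangle$ over $U_m$. Moreover, $\langle g,u\rangle\ge\|\Pi_jg\|$. For $i>j$, it follows that

$$\langle g,z_i-z_j\rangle\le(i-j)\theta\|\Pi_jg\|\le(i-j)\theta\langle g,u\rangle .$$

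Thus no piece of $X$ with index $i>j$ contains a better point than the one returned.

We have $f(x_m)\ge-1/4-\rho/2>-1/2$ and $f(z_m)\le-1$, so the error exceeds $1/2$. Finally, let $A=[a_1,\dots,a_m]$. The matrix $\rho^{-1}A\Gamma^{-1}A^T+\alpha I$ is admissible for every $\alpha>0$. By Lemma 3.1, $\|A^Tx\|_{\Gamma^{-1}}\le J+\sqrt J\,m^{3/2}\theta^2$ on $X$. Letting $\alpha\to0$ gives (4.1). ∎

**Corollary 4.2.** *Let $n=\kappa$, and consider a deterministic method that solves all problems with $Q(f,X)\le\kappa\epsilon$ in the model of this section. If it makes polynomially many LO calls, then it needs $\tilde\Omega(\kappa^{3/4})$ FO calls. If it makes $\tilde{\mathcal O}(\kappa^{2/3})$ FO calls, then it needs $\exp(\tilde\Omega(\kappa^{1/6}))$ LO calls.*

*Proof.* Take $\epsilon=1/2$, and let $m$ be the smallest power of two exceeding the number of FO calls. Unless $m=\tilde\Omega(\kappa)$, we have $m\le n/8$ and $80mJ^2\le\kappa/4$. The right side of (4.1) must exceed $\kappa/2$, so $Jm^4\ln^2(3T)=\Omega(\kappa^3)$. Both claims follow. ∎

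## 5. Concluding remarks.

We have determined, up to logarithmic factors, the number of gradients needed for smooth convex optimization when the Euclidean norm is unknown and access to the feasible set is unrestricted. The $\mathcal O(\sqrt\kappa)$ bound of CGS depends on knowing the norm. Without it, the worst-case saving over CndG is at most polylogarithmic once $n\ge\kappa^2$. For $\sqrt\kappa\le n\le\kappa^2$, the best possible count is about $(n\kappa)^{1/3}$, and the NFS method attains it on rounded sets.

Several questions remain. We do not know whether the $\tilde{\mathcal O}((n\kappa)^{2/3})$ bound on the LO calls of NFS can be reduced without more gradients. We have not determined the best gradient count for methods that receive no rounding and make only polynomially many LO calls; Theorem 4.1 is a lower bound, and it covers only deterministic methods. Our hard objectives are not quadratic, so least squares problems may be easier. Finally, we have counted oracle calls and have not tested the method numerically. A practical version would need a cheaper substitute for the center (2.2).
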